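# POTENTIALS FOR THE ABSTRACT TRANSPORTATION PROBLEM: A DIRECT CONSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Table of Contents**

1. Introduction
2. Formulating the problem
3. Existence of potentials
4. Continuity and duality

References

## 1. Introduction

This paper gives a short proof of the main result (Theorem 15) of Faden's *The Abstract Transportation Problem*. That result attaches to an optimal flow a system of prices which is dual-feasible everywhere and exact on the support of the flow. We keep Faden's premises: the marginals are finite measures, met with equality; the cost is bounded, measurable and continuous; and open sets are measurable. The two topological spaces are otherwise arbitrary.

What is there to simplify? The usual proof has two stages. One first shows that the support contains no profitable cycle, of any length. One then builds prices from chains of support points, and uses the first stage to show that they are finite.

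We need neither cycles nor chains. The price at a sink is defined directly, as the most that can be saved per unit by cutting deliveries near that sink. One comparison with a competing flow shows that this price is bounded, and one exchange of shipments shows that it is exact. The only tool is the product of two finite measures.

## 2. Formulating the problem

Let $(A,\Sigma',\mu')$ and $(B,\Sigma'',\mu'')$ be finite measure spaces, the sources and the sinks. Let the unit cost $r$ be a bounded real function on $A\times B$, measurable for the product sigma-field $\Sigma'\times\Sigma''$. For a finite signed measure $\theta$ on $\Sigma'\times\Sigma''$ we write

$$\theta'(E)=\theta(E\times B),\qquad \theta''(F)=\theta(A\times F),\qquad r[\theta]=\int r\,d\theta .$$

We call $\theta'$ and $\theta''$ the left and right *marginals*, and $\theta(A\times B)$ the *mass*. A *flow* is a non-negative measure $\phi$ with $\phi'=\mu'$ and $\phi''=\mu''$. It is *optimal* if it minimizes $r[\phi]$ among flows.

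Now give $A$ and $B$ topologies $\mathcal T'\subset\Sigma'$ and $\mathcal T''\subset\Sigma''$. The pair $(a,b)$ is a *point of support* of $\phi$ if each of its measurable neighborhoods has positive measure. Equivalently, each open rectangle containing it has positive measure.

**Definition:** Bounded measurable functions $p$ on $A$ and $q$ on $B$ form a *topological potential* for $\phi$ if

$$q(y)-p(x)\le r(x,y)\quad\text{for all }x\in A,\ y\in B, \tag{1}$$

$$q(b)-p(a)=r(a,b)\quad\text{for every point of support }(a,b)\text{ of }\phi. \tag{2}$$

We pause to place the argument among earlier ones. Potentials go back to Kantorovich (1942). The simplest proof known to us at the present level of generality is the two-stage one, which Faden (1969) gave and which is now standard.¹ For each $n$, it takes $n$ points of support, chooses $2n$ neighborhoods, and perturbs the flow by $2n$ measures. This yields an inequality now called cyclical monotonicity. It then optimizes an alternating sum over all finite chains of support points, as in Rockafellar (1966), Rochet (1987) and Rüschendorf (1996).

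We borrow three devices from that proof: conditioning the flow on a small rectangle, re-routing by a product measure, and taking a supremum over a class which is closed under one further exchange. Formula (4) below is the familiar conjugate, and the reading of prices as marginal costs is classical in linear programming. Our contribution is the class over which the supremum is taken. It is described by inequalities on a single signed measure, so that optimality bounds the supremum at once and the first stage disappears.

Other approaches pass through functional analysis. Edwards (2010) proves duality for Radon measures on completely regular spaces by the Hahn–Banach theorem. On Polish spaces, Léonard (2006) regularizes an abstract dual solution, and Beiglböck, Léonard and Schachermayer (2009, 2010) perturb the marginals. The second of their papers works with densities bounded relative to a fixed flow, as in condition (i) below. Ehrlacher, Lelotte and Nenna express optimality as non-negativity of the cost on the cone of admissible perturbations, which is also the form in which we use it. No result of any of these papers is assumed here.

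---

¹ See Gangbo and McCann (1996, Theorem 2.3) for the first stage, and the survey of De Pascale, Kausamo and Wyczesany (2023, Theorem 7 and Section 3.1) for the second stage and the history.

## 3. Existence of potentials

Fix a flow $\phi$. The construction rests on one concept.

**Definition:** Let $V\subset B$ be open. A *withdrawal from $V$* is a finite signed measure $\theta$ on $\Sigma'\times\Sigma''$ such that

- (i) $\theta\le C\phi$ for some number $C>0$;
- (ii) $\theta'\ge0$ and $\theta''\ge0$;
- (iii) $\theta''(B)=\theta''(V)\le1$.

The positive part of $\theta$ represents cancelled shipments, and the negative part new ones. Condition (i) lets us subtract a small multiple of $\theta$ from $\phi$. By (ii) and (iii), doing so draws no more from any source, and changes deliveries only by lowering them within $V$. The saving is that multiple of $r[\theta]$.

**Theorem 1:** Let $\phi$ be an optimal flow for the bounded measurable cost $r$. Suppose that $\mathcal T'\subset\Sigma'$, $\mathcal T''\subset\Sigma''$, and that $r$ is continuous in the product topology. Then $\phi$ has a topological potential $(p,q)$ in which $p$ is lower and $q$ is upper semi-continuous.

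**Proof:** We may take $A$ and $B$ non-empty, and $0\le r\le1$. (Choose $M>\sup|r|$ and replace $r$ by $(r+M)/2M$. All flows have the same mass, so $\phi$ stays optimal. A potential $(p,q)$ for the new cost gives the potential $(2Mp,\,2Mq-M)$ for the old.) Define

$$Q(V)=\sup\{r[\theta]\mid \theta\text{ a withdrawal from }V\},\qquad q(y)=\inf\{Q(V)\mid V\text{ open},\ y\in V\}, \tag{3}$$

$$p(x)=\sup_{y\in B}\,[\,q(y)-r(x,y)\,]. \tag{4}$$

*First, $0\le Q\le1$.* The zero measure is a withdrawal, so $Q\ge0$. Let $\theta$ be any withdrawal, and let $m\in[0,1]$ be its mass. Put $\pi=(\theta'\times\theta'')/m$, or $\pi=0$ if $m=0$. By (ii), $\pi$ is non-negative and has the same marginals as $\theta$. By (i), $\phi+(\pi-\theta)/C$ is therefore a flow. Since $\phi$ is optimal,

$$r[\theta]\le r[\pi]\le m\le1 .$$

Thus $q$ and $p$ are bounded, and (1) holds by (4). The set $\{q<c\}$ is the union of the open sets $V$ with $Q(V)<c$, so $q$ is upper semi-continuous. As a supremum of continuous functions, $p$ is lower semi-continuous. Both are measurable, because open sets are.

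*Second, (2) holds.* Let $(a,b)$ be a point of support. By (4), we must show that

$$q(b)\ge q(y)+r(a,b)-r(a,y)\quad\text{for every }y\in B. \tag{5}$$

Fix $y$, a number $\epsilon>0$, and an open set $V\ni b$. By continuity there are open sets $U\ni a$, $V_1\ni b$ and $W\ni y$, with $V_1\subset V$, such that

$$r\ge r(a,b)-\epsilon\ \text{ on }U\times V_1,\qquad r\le r(a,y)+\epsilon\ \text{ on }U\times W. \tag{6}$$

The rectangle $U\times V_1$ has positive $\phi$-measure. Let $\sigma$ be the restriction of $\phi$ to it, scaled to have mass one. Given any withdrawal $\theta$ from $W$, of mass $m$, put

$$\theta^*=\theta+\sigma-\sigma'\times\theta''. \tag{7}$$

Then $\theta^*\le\theta+\sigma$, which is at most a multiple of $\phi$. The left marginal of $\theta^*$ is $\theta'+(1-m)\sigma'\ge0$. Its right marginal is $\sigma''$, a probability concentrated on $V$. So $\theta^*$ is a withdrawal from $V$, and

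$$Q(V)\ \ge\ r[\theta]+r[\sigma]-r[\sigma'\times\theta'']\ \ge\ r[\theta]+r(a,b)-r(a,y)-2\epsilon .$$

(The last inequality comes from (6): $\sigma'\times\theta''$ is concentrated on $U\times W$ and has mass $m\le1$, while $r(a,y)+\epsilon>0$.) The supremum of $r[\theta]$ is $Q(W)\ge q(y)$, whence

$$Q(V)\ge q(y)+r(a,b)-r(a,y)-2\epsilon .$$

Letting $\epsilon\to0$ and taking the infimum over $V$ gives (5). QED

## 4. Continuity and duality

Theorem 1 is now fully proved. We add the short deductions of its two companions, Faden's Theorems 16 and 17, to show that the new construction gives these as well.

Call $r$ *equi-continuous* if the families $\{r(\cdot,y)\mid y\in B\}$ and $\{r(x,\cdot)\mid x\in A\}$ are each equi-continuous at every point.

**Theorem 2:** Under the premises of Theorem 1, if $r$ is equi-continuous, the potential can be chosen continuous. If $r$ is uniformly continuous for given metrics on $A$ and $B$, it can be chosen uniformly continuous.

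**Proof:** Keep $p$, and replace $q$ by $\bar q(y)=\inf_x[\,p(x)+r(x,y)\,]$. This function is bounded and upper semi-continuous, and the pair $(p,\bar q)$ satisfies (1). Since $\bar q\ge q$, it also satisfies (2). Both assertions now follow from

$$|p(x_1)-p(x_2)|\le\sup_y|r(x_1,y)-r(x_2,y)|,\qquad |\bar q(y_1)-\bar q(y_2)|\le\sup_x|r(x,y_1)-r(x,y_2)| .$$

QED

The *dual problem* is to maximize $\int q\,d\mu''-\int p\,d\mu'$ over bounded measurable pairs satisfying (1). A space has the *strong Lindelöf property* if every family of open sets has a countable subfamily with the same union.

**Theorem 3:** Under the premises of Theorem 1, if $A\times B$ has the strong Lindelöf property, then the potential $(p,q)$ solves the dual problem, and the dual value is $r[\phi]$.

**Proof:** Integrating (1) against $\phi$ shows that no dual-feasible pair has value above $r[\phi]$. By (2), each point of the measurable set $\{(x,y)\mid q(y)-p(x)<r(x,y)\}$ lies in an open rectangle of $\phi$-measure zero. Countably many of these rectangles cover the set, so it is null. Hence $(p,q)$ has value exactly $r[\phi]$. QED

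We close by returning to the stage that was omitted. If $(a_1,b_1),\dots,(a_n,b_n)$ are points of support of an optimal flow, and $b_{n+1}=b_1$, then Theorem 1 gives

$$\sum_i r(a_i,b_i)=\sum_i[\,q(b_{i+1})-p(a_i)\,]\le\sum_i r(a_i,b_{i+1}).$$

This is Faden's Lemma 3, the cyclical monotonicity of the support. It is the starting point of the two-stage proof, and here it is a one-line consequence of the theorem.

## References

M. Beiglböck, C. Léonard and W. Schachermayer, "A general duality theorem for the Monge–Kantorovich transport problem", arXiv:0911.4347, 2009.

M. Beiglböck, C. Léonard and W. Schachermayer, "A generalized dual maximizer for the Monge–Kantorovich transport problem", arXiv:1009.1118, 2010.

L. De Pascale, A. Kausamo and K. Wyczesany, "60 years of cyclic monotonicity: a survey", arXiv:2308.07682, 2023.

D. A. Edwards, "A simple proof in Monge–Kantorovich duality theory", *Studia Mathematica*, 200: 67–77, 2010.

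V. Ehrlacher, R. Lelotte and L. Nenna, "A land of monotone plenty, bis repetita: from classical to weak optimal transport", preprint, cvgmt paper 7811.

A. M. Faden, "The abstract transportation problem", Kansas–Missouri Conference on Theoretical and Applied Economics, Ames, Iowa, May 1969.

W. Gangbo and R. J. McCann, "The geometry of optimal transportation", *Acta Mathematica*, 177: 113–161, 1996.

L. V. Kantorovich, "On the translocation of masses", *Doklady Akademii Nauk SSSR*, 37: 199–201, 1942.

C. Léonard, "Characterization of the optimal plans for the Monge–Kantorovich transport problem", arXiv:math/0607604, 2006.

J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context", *Journal of Mathematical Economics*, 16: 191–200, 1987.

R. T. Rockafellar, "Characterization of the subdifferentials of convex functions", *Pacific Journal of Mathematics*, 17: 497–510, 1966.

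L. Rüschendorf, "On c-optimal random variables", *Statistics and Probability Letters*, 27: 267–270, 1996.
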